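\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ba}{\operatorname{ba}}
\newcommand{\bacore}{\operatorname{ba-core}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{On Balanced Games with Restricted Cooperation:\\
The Vapnik-Chervonenkis Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A balanced transferable utility game that is bounded below has a non-empty core of bounded additive set functions, provided its feasible coalitions form a field (Bartl and Pint\'er, 2023). We show that this theorem fails on \emph{every} infinite system of feasible coalitions of finite VC dimension. More generally, it can hold on an infinite system only if there is an infinite independent sequence of coalitions, or an infinite set of players whose finite subsets are all shattered. Neither alternative can be omitted.

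We also measure the failure on finite systems. Suppose that a system has rank $n$ and $O(m^d)$ traces on any $m$ players, where $d\ge2$ is an integer. Then some balanced game with $v\ge-1$ and $v(N)=0$ has only core allocations of norm $\Omega(n^{1/2+1/(2d)}/\sqrt{\ln n})$, whereas norm $2$ suffices on a field. This order is best possible, including the logarithm.
\end{abstract}

\noindent\textit{Keywords:} TU games with infinitely many players, core, balancedness, restricted cooperation, VC dimension, shatter function

\noindent\textit{2020 Mathematics Subject Classification:} 91A12, 91A07, 05D40

\noindent\textit{JEL Classification:} C71

\section{Introduction}

The core (Shapley, 1955; Gillies, 1959) of a transferable utility game consists of the divisions of the total payoff that no coalition can improve upon. With finitely many players, the Bondareva-Shapley Theorem says that such a division exists exactly when the game is balanced (Bondareva, 1963; Shapley, 1967). This is so whichever coalitions are feasible (Faigle, 1989).

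With infinitely many players, the allocations are bounded additive set functions. Schmeidler (1967) proved the theorem for non-negative games on a field of coalitions; see also Kannai (1969). Bartl and Pint\'er (2023) extended it to all games on a field that are bounded below, and Cornet and Pint\'er (2026) derived this extension from asset pricing theory.

Outside fields, two kinds of results are available. First, there are particular systems of coalitions that carry a balanced, bounded below game with an empty core (Bartl and Pint\'er, 2023; Cornet and Pint\'er, 2027). Second, there are stronger conditions on the game that do characterize non-emptiness: bounded-balancedness for bounded below games (Bartl and Pint\'er, 2023), $\kappa$-balancedness (Bartl and Pint\'er, 2024) and asymptotic balancedness (Cornet and Pint\'er, 2027). These results leave open whether the counterexamples are exceptional. One could hope that ordinary balancedness suffices on well-behaved systems, such as intervals, boxes, half-spaces or coalitions of bounded size.

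We show that it suffices on none of these. On every infinite system of finite Vapnik-Chervonenkis (VC) dimension we construct a balanced, bounded below game with an empty core (Theorem~\ref{thm-vc}). We then show that an infinite system on which the Bartl-Pint\'er theorem holds must contain one of two infinite configurations (Theorem~\ref{thm-dich}). This barrier is specific to signed games, because Schmeidler's theorem does hold on intervals and boxes (Remark~\ref{rem-semi}).

The proof of Bartl and Pint\'er rests on a bound for the norm of core allocations that does not depend on the size of the field. We determine, up to a constant factor, the best bound that can replace it on a system of given rank whose shatter function is polynomial of integer degree $d\ge2$ (Theorem~\ref{thm-rate}). We also show that, for a constant bound to hold in rank $n$, the least possible VC dimension is $(1+o(1))\log_2n$ (Theorem~\ref{thm-threshold}). The tools come from Ramsey theory, Banach space theory and discrepancy theory, and we credit them where they are used.

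Sections~\ref{sec-prelim} and~\ref{sec-bs} contain the definitions and state the results on infinite systems. Section~\ref{sec-tools} collects the tools, and Section~\ref{sec-proofs} gives the proofs, followed by examples of tightness. Section~\ref{sec-finite} treats finite systems.

\section{Preliminaries of games with restricted cooperation}\label{sec-prelim}

Let $N$ be a non-empty set of players. A \emph{system} of feasible coalitions is a family $\cF\subseteq\mathcal P(N)$ with $\emptyset,N\in\cF$. We write $\cA$ for the field generated by $\cF$. A \emph{game} on $\cF$ is a function $v\colon\cF\to\R$ with $v(\emptyset)=0$. Let $\ba(\cA)$ be the space of bounded additive set functions on $\cA$, with the total variation norm. The \emph{core} of $v$ is
\[
\bacore(v)=\{\,\mu\in\ba(\cA):\mu(N)=v(N),\ \mu(S)\ge v(S)\text{ for all }S\in\cF\,\}.
\]
Write $\chi_S$ for the characteristic function of $S$. The game is \emph{balanced} if $\sum_j\lambda_jv(S_j)\le v(N)$ whenever
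\begin{equation}\label{eq-bal}
\sum_{j=1}^r\lambda_j\chi_{S_j}=\chi_N,\qquad S_1,\dots,S_r\in\cF,\quad\lambda_1,\dots,\lambda_r>0.
\end{equation}

The \emph{traces} of $\cF$ on a finite set $T\subseteq N$ are the sets $S\cap T$ with $S\in\cF$. The set $T$ is \emph{shattered} if all its subsets are traces. The \emph{VC dimension} of $\cF$ is the supremum of the sizes of the shattered sets. The \emph{shatter function} $\pi_\cF(m)$ is the largest number of traces on a set of at most $m$ players. Intervals, coalitions of bounded size, and boxes, balls or half-spaces in $\R^k$ all give systems of finite VC dimension, also after their complements are added.

A finite or infinite sequence of subsets of a set is \emph{independent} if every intersection of finitely many of its terms, each possibly replaced by its complement, is non-empty.

\section{The Bondareva-Shapley Theorem and its limits}\label{sec-bs}

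A game with a non-empty core is always balanced. We recall two converses.

\begin{theorem}[Bondareva, 1963; Shapley, 1967; Faigle, 1989]\label{thm-bs}
On a finite system, every balanced game has a non-empty core.
\end{theorem}

\begin{theorem}[Bartl and Pint\'er, 2023]\label{thm-bp}
Let $\cF$ be a field and let $v$ be a balanced game with $v\ge L$ for some $L\in\R$. Then $\bacore(v)$ is non-empty, and its elements have norm at most $v(N)-2L$.
\end{theorem}

The case $L=0$ is due to Schmeidler (1967). It survives well beyond fields.

\begin{remark}\label{rem-semi}
Suppose that every member of $\cA$ is a finite disjoint union of members of $\cF$, as is true for intervals and for boxes. Let $v\ge0$ be balanced on $\cF$, and extend it to $\cA$ by zero. In a balanced collection from $\cA$, replace each infeasible set by its feasible pieces. This does not lower the weighted sum of the values, so the extension is balanced. By Schmeidler's theorem, $\bacore(v)\ne\emptyset$.
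\end{remark}

For games that are merely bounded below, we obtain the opposite conclusion.

\begin{theorem}\label{thm-vc}
Let $\cF$ be an infinite system of finite VC dimension $D$. Then there is a balanced, bounded below game $v$ on $\cF$ with $\bacore(v)=\emptyset$.

If $\cF$ is also closed under complements, then $v$ can be chosen integer-valued, with $v(N)=0$ and $|v|\le2D$, so that every $\mu\in\ba(\cA)$ with $\mu(N)=0$ satisfies
\[
\sup_{S\in\cF}\bigl(v(S)-\mu(S)\bigr)\ge\tfrac12 .
\]
\end{theorem}

In the second case, therefore, even the approximate cores with tolerance below $1/2$ are empty. The next theorem strengthens the first assertion, by a less explicit argument.

\begin{theorem}\label{thm-dich}
Let $\cF$ be an infinite system on which every balanced, bounded below game has a non-empty core. Then at least one of the following holds:
\begin{itemize}
\item[(i)] $\cF$ contains an infinite independent sequence;
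\item[(ii)] there is an infinite set of players all of whose finite subsets are shattered.
\end{itemize}
\end{theorem}

Examples~\ref{ex-cofinite} and~\ref{ex-indep} will show that neither alternative can be omitted.

\section{Several notions and tools}\label{sec-tools}

For $\mathcal G\subseteq\cA$, let $\Lambda(\mathcal G)$ be the linear span of $\{\chi_S:S\in\mathcal G\}$, with the supremum norm $\|\cdot\|$. Each $\mu\in\ba(\cA)$ defines a functional $\mu'$ on $\Lambda(\cA)$ by $\mu'(\chi_S)=\mu(S)$. This identifies $\ba(\cA)$ isometrically with the dual of $\Lambda(\cA)$ (Dunford and Schwartz, 1958, IV.5.1). The Dirac measure at a player $i$ is denoted by $\delta_i$.

Call a coalition \emph{balanceable} if it occurs in some identity~\eqref{eq-bal}, and let $\cB\subseteq\cF$ be the family of these coalitions. It contains $\emptyset$ and $N$, and it equals $\cF$ if $\cF$ is closed under complements.

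\begin{lemma}\label{lem-lin}
(a) Let $\varphi$ be a linear functional on $\Lambda(\cB)$. Put $v_\varphi(S)=\varphi(\chi_S)$ for $S\in\cB$ and $v_\varphi(S)=0$ for $S\in\cF\setminus\cB$. Then $v_\varphi$ is balanced, and every $\mu\in\bacore(v_\varphi)$ satisfies $\mu'=\varphi$ on $\Lambda(\cB)$.

(b) Every game that vanishes on $\cB$ is balanced. Hence, if $\cF\setminus\cB$ is infinite, some non-negative balanced game has an empty core.
\end{lemma}

\begin{proof}
(a) Applying $\varphi$ to~\eqref{eq-bal} gives $\sum_j\lambda_jv_\varphi(S_j)=v_\varphi(N)$. If $\mu$ is in the core, then $\sum_j\lambda_j(\mu(S_j)-v_\varphi(S_j))=0$. All terms are non-negative, so all of them vanish.

(b) Only members of $\cB$ occur in~\eqref{eq-bal}. If $\cF\setminus\cB$ is infinite, give its members unbounded non-negative values. No bounded $\mu$ dominates them.
\end{proof}

\begin{lemma}[Assouad, 1983]\label{lem-dual}
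A system of VC dimension $D$ contains no independent sequence of length $2^{D+1}$.
\end{lemma}

\begin{proof}
Index such a sequence by the subsets of $\{0,\dots,D\}$. For $k=0,\dots,D$, choose a player who belongs exactly to the terms whose index contains $k$. These $D+1$ players form a shattered set, a contradiction.
\end{proof}

Theorem~\ref{thm-dich} needs two results on real Banach spaces. Recall that the members of a field correspond to the clopen subsets of its Stone space $\Omega$. The simple functions thereby embed isometrically in $C(\Omega)$.

\begin{itemize}
\item[(R)] Every sequence of subsets of a set has a subsequence that is independent or whose characteristic functions converge pointwise (Rosenthal, 1974). We apply this in $\Omega$. Thus a sequence in a field has a subsequence that is independent or converges at every point of $\Omega$. In the latter case it is weakly Cauchy in $C(\Omega)$, by dominated convergence.
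\item[(FE)] Suppose that a Banach space $X$ has unit vectors $g_1,g_2,\dots$ such that $\sum_j|\psi(g_j)|<\infty$ for every extreme point $\psi$ of the dual unit ball. Then $X$ contains an isomorphic copy of $c_0$ (Fonf, 1979; Elton, 1981; see Diestel, 1984, Chapter~IX).
\end{itemize}
If $X$ is a closed subspace of $C(\Omega)$, then each such extreme point is, up to sign, the evaluation at a point of $\Omega$ (Dunford and Schwartz, 1958, V.8.6).

\section{Proofs of Theorems~\ref{thm-vc} and~\ref{thm-dich}}\label{sec-proofs}

We first build a game that oscillates along a sequence of coalitions on which every allocation converges. Steps 1 and 2 are standard Ramsey arguments. The second is familiar from model theory; see Simon (2015).

\begin{proof}[Proof of Theorem~\ref{thm-vc}]
By Lemma~\ref{lem-lin}(b) we may assume that $\cB$ is infinite. This is automatic if $\cF$ is closed under complements.

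\emph{Step 1: a regular pattern.} Put $\cB_0=\cB$. Given the infinite family $\cB_{k-1}$, choose a player $x_k$ who belongs to some but not all of its members. This player splits $\cB_{k-1}$ into two non-empty parts. Let $\cB_k$ be an infinite part, and choose $S_k$ from the other part. For $j>k$ the number $\chi_{S_j}(x_k)$ then depends only on $k$, and it differs from $\chi_{S_k}(x_k)$. By the pigeonhole principle and Ramsey's theorem for pairs, we can pass to an infinite set of indices so that
\begin{equation}\label{eq-pattern}
\chi_{S_j}(x_k)=\begin{cases}a&\text{if }k<j,\\ b&\text{if }k=j,\\ c&\text{if }k>j,\end{cases}
\qquad\text{where } a,b,c\in\{0,1\},\ a\ne b.
\end{equation}

\emph{Step 2: few changes.} Consider a family of $0$--$1$ sequences. Suppose that, on any $r$ indices, some word in $\{0,1\}^r$ is realized by no sequence of the family. Colour each $r$-set of indices by such a word. Ramsey's theorem gives an infinite set of indices along which one fixed word is a subsequence of no member. An alternating word of length $2r$ contains every word of length $r$ as a subsequence. So, along these indices, every member changes its value at most $2r-2$ times.

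Apply this to the sequences $(\chi_S(x_k))_k$, $S\in\cF$, with $r=D+1$. Then apply it to the sequences $(\chi_{S_j}(i))_j$, $i\in N$, with $r=2^{D+1}$, as Lemma~\ref{lem-dual} allows. Discarding indices preserves~\eqref{eq-pattern} and does not increase the number of changes. After renumbering, we therefore also have
\begin{align}
\sum_k|\chi_S(x_{k+1})-\chi_S(x_k)|&\le2D&&\text{for all }S\in\cF,\label{eq-alt1}\\
\sum_j|\chi_{S_{j+1}}(i)-\chi_{S_j}(i)|&\le2^{D+2}&&\text{for all }i\in N.\label{eq-alt2}
\end{align}

\emph{Step 3: the game.} For $f\in\Lambda(\cB)$, put
\[
\varphi(f)=\sum_{k=1}^\infty\bigl(f(x_{2k-1})-f(x_{2k})\bigr).
\]
By~\eqref{eq-alt1}, only finitely many terms are non-zero, so $\varphi$ is a linear functional. The game $v=v_\varphi$ is balanced by Lemma~\ref{lem-lin}(a). It is integer-valued, with $v(N)=0$ and $|v|\le2D$.

By~\eqref{eq-pattern}, we have $v(S_j)=b-c$ for odd $j$ and $v(S_j)=a-b$ for even $j$. The difference of these integers is $(b-a)+(b-c)$. It is non-zero, because $b-a=\pm1$ and $b-c\in\{0,b-a\}$.

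Now take any $\mu\in\ba(\cA)$. With suitable signs, \eqref{eq-alt2} gives
\[
\sum_{j=1}^J|\mu(S_{j+1})-\mu(S_j)|
=\mu'\Bigl(\sum_{j=1}^J\pm(\chi_{S_{j+1}}-\chi_{S_j})\Bigr)\le2^{D+2}\|\mu\|
\]
for every $J$. So $\mu(S_j)$ converges, and therefore $\sup_j|v(S_j)-\mu(S_j)|\ge1/2$. By Lemma~\ref{lem-lin}(a), the core is empty.

Finally, suppose that $\cF$ is closed under complements and $\mu(N)=0$. Then $v-\mu$ takes opposite values on $S_j$ and $N\setminus S_j$, which gives the last assertion.
\end{proof}

In the next proof, the combination of (R) and (FE) that produces a copy of $c_0$ follows an argument of L\'opez, Mart\'in and Pay\'a (1999) on spaces with numerical index one.

\begin{proof}[Proof of Theorem~\ref{thm-dich}]
By Lemma~\ref{lem-lin}(b), the family $\cB$ is infinite. Let $X$ be the uniform closure of $\Lambda(\cB)$. We regard it both as a space of functions on $N$ and as a subspace of $C(\Omega)$, where $\Omega$ is the Stone space of $\cA$. The operator
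\[
U\colon X^*\to\ell_\infty(\cB),\qquad U\psi=(\psi(\chi_S))_{S\in\cB},
\]
is bounded and injective.

Let $W$ be the closed subspace of those $y\in\ell_\infty(\cB)$ that satisfy all the finite linear relations holding among the functions $\chi_S$. The range of $U$ lies in $W$. Conversely, each $y\in W$ defines a linear functional $\varphi$ on $\Lambda(\cB)$. The game $v_\varphi$ is bounded and balanced, so its core contains some $\mu$. By Lemma~\ref{lem-lin}(a), the functional that $\mu$ induces on $X$ is mapped to $y$. Hence $U$ has range $W$, and by the open mapping theorem it is an isomorphic embedding.

Suppose that (i) fails. By (R), there are distinct $S_1,S_2,\ldots\in\cB$ whose characteristic functions converge at every point of $\Omega$. The functions $g_j=\chi_{S_{j+1}}-\chi_{S_j}$ have norm one, and at each point of $\Omega$ only finitely many of them are non-zero. By (FE), there is an isomorphic embedding $V\colon c_0\to X$.

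Let $(e_k)$ be the unit vector basis of $c_0$. Choose $\eta>0$ and players $i_k$ with $|(Ve_k)(i_k)|>\eta$ for all $k$. The $k$th coordinate of $V^*\delta_{i_k}\in\ell_1$ exceeds $\eta$ in absolute value, so these vectors have no norm convergent subsequence. By Schur's theorem, they have no weakly Cauchy subsequence. The same then holds for $(\delta_{i_k})$ in $X^*$, and hence for $(U\delta_{i_k})$ in $\ell_\infty(\cB)$.

Now $U\delta_{i_k}$ is the characteristic function of $E_k=\{S\in\cB:i_k\in S\}$. By (R), applied to the field $\mathcal P(\cB)$, the sequence $(E_k)$ has an independent subsequence. The corresponding players are distinct, and every finite set of them is shattered. Thus (ii) holds.
\end{proof}

The hypothesis of Theorem~\ref{thm-dich} is compatible with either alternative alone.

\begin{example}\label{ex-cofinite}
The field of finite and cofinite subsets of $\mathbb N$ satisfies the hypothesis by Theorem~\ref{thm-bp}. It violates (i), since the terms of an infinite independent sequence are infinite and have infinite complements.
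\end{example}

\begin{example}\label{ex-indep}
Let the players be the finite subsets of $\mathbb N$, and let $o$ be the player given by the empty subset. Put $S_k=\{i\in N:k\in i\}$. Let $\cF$ consist of $\emptyset$, $N$, the sets $S_k$ and their complements. The sequence $(S_k)$ is independent. Only finitely many feasible coalitions separate two given players, so (ii) fails.

Let $v$ be balanced and bounded below. Since $v(S_k)+v(N\setminus S_k)\le v(N)$, there is an $M>0$ with $|v(S_k)|\le M$ for all $k$. By independence, there are additive product probabilities $P^+$ and $P^-$ on $\cA$ with $P^\pm(S_k)=\max\{\pm v(S_k),0\}/M$. Put
\[
\mu=M(P^+-P^-)+v(N)\,\delta_o .
\]
Then $\mu(N)=v(N)$ and $\mu(S_k)=v(S_k)$, whence $\mu(N\setminus S_k)\ge v(N\setminus S_k)$. So $\mu\in\bacore(v)$.
\end{example}

\section{Games with finitely many feasible coalitions}\label{sec-finite}

The \emph{rank} of $\cF$ is the dimension of $\Lambda(\cF)$. It is finite exactly when $\cF$ is finite. In that case balanced games have non-empty cores by Theorem~\ref{thm-bs}, and the question becomes how large the core allocations must be. Define
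\[
R(\cF)=\sup\Bigl\{\,\min_{\mu\in\bacore(v)}\|\mu\|\;:\;v\text{ balanced on }\cF,\ v(N)=0,\ v\ge-1\Bigr\}\in[0,\infty].
\]
Theorem~\ref{thm-bp} gives $R(\cF)\le2$ for every finite field.

\begin{theorem}\label{thm-rate}
Let $d\ge2$ be an integer.

(a) For every $C>0$ there is a $c=c(C,d)>0$ such that every system $\cF$ of finite rank $n\ge2$ with $\pi_\cF(m)\le Cm^d$ for all $m\ge1$ satisfies
\[
R(\cF)\ge c\,\frac{n^{1/2+1/(2d)}}{\sqrt{\ln n}} .
\]

(b) There is a $c'=c'(d)$ such that, for every sufficiently large $n$, some system $\cF$ of rank $n$ is closed under complements, has $\pi_\cF(m)\le6m^d$ for all $m\ge1$, and satisfies
\[
R(\cF)\le c'\,\frac{n^{1/2+1/(2d)}}{\sqrt{\ln n}} .
\]
\end{theorem}

\begin{theorem}\label{thm-threshold}
There is an absolute constant $c>0$ such that every system of finite rank $n\ge2$ and VC dimension $D$ satisfies
\[
R(\cF)\ge\frac{c}{\ln n}\sqrt{\frac{n}{D\,2^D}} .
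\]
On the other hand, for every $n\ge2$ some system of rank $n$ has $D\le1+\log_2n$ and $R(\cF)=2$.
\end{theorem}

In particular, for fixed $\varepsilon>0$, the condition $D\le(1-\varepsilon)\log_2n$ forces $R(\cF)\ge n^{\varepsilon/2-o(1)}$.

\subsection*{The lower bounds}

We use four known results.
\begin{itemize}
\item[(S)] A family of subsets of an $n$-set with VC dimension at most $r$ has at most $(n+1)^r$ members (Sauer, 1972).
\item[(KW)] If $N$ is finite and $X\subseteq\R^N$ is a subspace of dimension $n$, then there is a probability $w$ on $N$ with $\|f\|^2\le n\sum_iw_if(i)^2$ for all $f\in X$ (Kiefer and Wolfowitz, 1960).
\item[(H)] Let $N$ be finite and $\pi_\cF(m)\le Cm^d$ for all $m\ge1$. There is an $A=A(C,d)\ge1$ such that, for every probability $w$ on $N$ and every $0<\theta\le1$, a subfamily of $\cF$ whose distinct members satisfy $w(S\triangle T)>\theta$ has at most $A\theta^{-d}$ members. This is the packing lemma of Haussler (1995), in the form of Matou\v sek (1999, Lemma~5.14). It is stated there for uniform $w$; the general case follows by rational approximation and replication of points.
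\item[(\v S)] Centred jointly Gaussian variables satisfy $\Pr(|Z_j|\le t_j\text{ for all }j)\ge\prod_j\Pr(|Z_j|\le t_j)$ (\v Sid\'ak, 1967).
\end{itemize}
The use of (\v S) in the next lemma goes back to Gluskin (1989) and Giannopoulos (1997).

\begin{lemma}\label{lem-gauss}
Let $Y$ be a subspace of dimension $m\ge1$ of a Euclidean space with norm $|\cdot|$. Consider finitely many pairs $(u_j,t_j)$ with $|u_j|\le1$, $t_j\ge2$ and $\sum_je^{-t_j^2/2}\le m/8$. Then some $g\in Y$ satisfies $|g|^2\ge m/4$ and $|\langle g,u_j\rangle|\le t_j$ for all $j$.
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector in $Y$. The $j$th inequality fails with probability at most $e^{-t_j^2/2}\le1/2$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, (\v S) shows that all the inequalities hold with probability at least $e^{-m/4}$. By Markov's inequality,
\[
\Pr(|g|^2<m/4)\le e^{3m/8}\,\mathbb E\,e^{-3|g|^2/2}=e^{3m/8}2^{-m}<e^{-m/4}.\qedhere
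\]
\end{proof}

Both lower bounds start with the same reductions. Let $\cF$ have rank $n\ge2$ and VC dimension $D$.

There are $S\in\cF$, $i\in S$ and $j\notin S$. Every core allocation $\mu$ of the game $\delta_i-\delta_j$ has $\mu(S)\ge1$ and $\mu(N)=0$. Hence $R(\cF)\ge2$, and by adjusting $c$ we need only consider large $n$. If $\cB\ne\cF$, then $R(\cF)=\infty$ by Lemma~\ref{lem-lin}(b), since a coalition outside $\cB$ can be given an arbitrarily large value. So assume $\cB=\cF$.

Merge the players in each atom of $\cA$, which changes none of the quantities involved. Then $N$ is finite; let $p=|N|$ and $X=\Lambda(\cF)$. Some $n$ players determine the elements of $X$, and some $n$ coalitions separate the players. So (S) and Lemma~\ref{lem-dual} give
\begin{equation}\label{eq-count}
|\cF|\le(n+1)^D,\qquad p\le(n+1)^{2^{D+1}}.
\end{equation}

Take $w$ from (KW). Then $\langle f,h\rangle=\sum_iw_if(i)h(i)$ is an inner product on $X$, whose norm we denote by $|\cdot|$. Let $g\in X$ be non-zero and orthogonal to $\chi_N$, and put $\Delta(g)=\max_{S\in\cF}|\langle g,\chi_S\rangle|>0$. For $\varphi=\langle g,\cdot\rangle/\Delta(g)$, the game $v_\varphi$ is balanced, with $v_\varphi(N)=0$ and $|v_\varphi|\le1$. By Lemma~\ref{lem-lin}(a), all its core allocations satisfy $\mu'(g)=|g|^2/\Delta(g)$. Therefore
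\begin{equation}\label{eq-key}
R(\cF)\ge\frac{|g|^2}{\Delta(g)\,\|g\|}.
\end{equation}

By (KW), for each player $i$ there is a $u_i\in X$ with $|u_i|\le1$ and $f(i)=\sqrt n\,\langle f,u_i\rangle$ for all $f\in X$. Put $t_*=2\sqrt{1+\ln p}$. In both applications of Lemma~\ref{lem-gauss} we include the $p$ pairs $(u_i,t_*)$. They contribute at most $e^{-2}$ to the sum, and they ensure that
\begin{equation}\label{eq-sup}
\|g\|\le t_*\sqrt n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm-rate}(a)]
We use chaining with the packing lemma, as in Matou\v sek (1995). Assume $n\ge32A$, and put $\theta_j=2^{-j}(32A/n)^{1/d}$ for $j\ge0$. Let $\cN_j\subseteq\cF$ be a maximal family whose distinct members satisfy $w(S\triangle T)>\theta_j$. By (H),
\[
|\cN_j|\le2^{jd}n/32 .
\]
Distinct coalitions have $w(S\triangle T)=|\chi_S-\chi_T|^2>0$, so $\cN_J=\cF$ for some $J$.

Let $Y$ be the orthogonal complement in $X$ of $\chi_N$ and of all $\chi_S$ with $S\in\cN_0$. Its dimension is $m\ge n-1-n/32\ge n/2$. For $1\le j\le J$ and $S\in\cN_j$, maximality gives an $S^-\in\cN_{j-1}$ with $w(S\triangle S^-)\le\theta_{j-1}$. Include the pair
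\[
\Bigl((\chi_S-\chi_{S^-})/\sqrt{\theta_{j-1}},\ 2\sqrt{jd}\Bigr).
\]
The sum in Lemma~\ref{lem-gauss} is then at most
\[
e^{-2}+\frac n{32}\sum_{j\ge1}(2e^{-2})^{jd}\le1+\frac n{32}\le\frac n{16}\le\frac m8 .
\]
We obtain a $g\in Y$ with $|g|^2\ge n/8$ that satisfies all the constraints. From any $S\in\cN_J$, follow the map $S\mapsto S^-$ down to $\cN_0$. Since $g$ is orthogonal to the characteristic function of the last coalition, this gives
\[
\Delta(g)\le\sum_{j\ge1}2\sqrt{jd\,\theta_{j-1}}\le c_1n^{-1/(2d)}.
\]
The inequality $2^D\le CD^d$ bounds $D$, so $t_*\le c_2\sqrt{\ln n}$ by~\eqref{eq-count}. Here $c_1$ and $c_2$ depend only on $C$ and $d$. The claim now follows from~\eqref{eq-key} and~\eqref{eq-sup}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-threshold}]
Assume $n\ge4$, and let $Y$ be the orthogonal complement of $\chi_N$ in $X$. Include the pairs $(\chi_S,2\sqrt{1+\ln|\cF|})$ for $S\in\cF$. The sum in Lemma~\ref{lem-gauss} is at most $2e^{-2}\le(n-1)/8$. By~\eqref{eq-key} and~\eqref{eq-sup},
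\[
R(\cF)\ge\frac{n-1}{16\sqrt{n\,(1+\ln p)(1+\ln|\cF|)}},
\]
and~\eqref{eq-count} gives the lower bound.

For the second assertion, repeat Example~\ref{ex-indep} with $\{1,\dots,n-1\}$ in place of $\mathbb N$. The system has rank $n$ and $2n$ members, so $2^D\le2n$. If $v$ is balanced with $v(N)=0$ and $v\ge-1$, we can take $M=1$ there. This gives $\|\mu\|\le2$.
\end{proof}

\subsection*{The matching construction}

Matou\v sek (1997) and Alon, R\'onyai and Szab\'o (1999) proved that the discrepancy bound in terms of the dual shatter function is tight. We adapt their approach, which uses random subsets of algebraic sets with small intersections. Discrepancy concerns sign vectors, whereas we need an estimate for all real vectors.

Let $q$ be a prime, $Q=q^d$ and $s=(Q-1)/(q-1)$. Let $\K$ be the finite field of order $Q$, and let $\nu(z)=z^s$ be its norm map onto $\mathbb F_q$. Define the \emph{blocks}
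\[
B_{\alpha,\beta}=\{x\in\K:\nu(x+\alpha)=\beta\},\qquad\alpha\in\K,\ \beta\in\mathbb F_q\setminus\{0\}.
\]
We count blocks by their indices, so there are $Q(q-1)$ of them. Each has $s$ elements, and each $x$ lies in $Q-1$ blocks. Distinct $x,y$ lie in $s-1$ common blocks. Indeed, $\alpha\mapsto(x+\alpha)/(y+\alpha)$ maps $\K\setminus\{-y\}$ bijectively onto $\K\setminus\{1\}$, which has $s-1$ elements of norm one.

Koll\'ar, R\'onyai and Szab\'o (1996, Theorem~3.3) proved that, over any field, the $d$ equations $\prod_{l=1}^d(x_l-a_{lj})=b_j$, $j=1,\dots,d$, have at most $d!$ solutions if $a_{lj}\ne a_{lj'}$ for all $l$ and all $j\ne j'$. We have $\nu(x+\alpha)=\prod_{l=0}^{d-1}(x^{q^l}+\alpha^{q^l})$, and different blocks with the same $\alpha$ are disjoint. It follows that
\begin{equation}\label{eq-krs}
\text{any $d$ blocks with distinct indices share at most $d!$ elements.}
\end{equation}

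For $a\in\R^\K$ and $B\subseteq\K$, write $a(B)=\sum_{x\in B}a_x$ and $\|a\|_1=\sum_x|a_x|$.

\begin{lemma}\label{lem-random}
Let $q$ be sufficiently large in terms of $d$, and put $k=\lfloor\frac12\log_{11}q\rfloor$. One can choose a subset $B'$ of each block $B$ so that every $a\in\R^\K$ satisfies
\[
\max\Bigl\{\max_x|a_x|,\ \max_B|a(B')|\Bigr\}\ge\frac{\sqrt{sk}}{24\,Q}\,\|a\|_1 .
\]
\end{lemma}

\begin{proof}
Put $\sigma=\sqrt{sk}/12$. For large $q$ we have $1\le k\le s$ and $2\le\sigma\le s$. By homogeneity, it suffices to obtain $\max_B|a(B')|\ge\sigma/2$ for all $a$ in
\[
\mathcal Z=\{a\in\R^\K:\|a\|_1=Q,\ \max_x|a_x|\le\sigma\}.
\]
Choose the subsets $B'\subseteq B$ uniformly and independently. Fix $a\in\mathcal Z$, and write $m_G=\sum_{x\in G}|a_x|$ for $G\subseteq\K$.

\emph{Many blocks are heavy.} The incidence counts give
\[
\sum_Bm_B=Q(Q-1),\qquad\sum_Bm_B^2\le(Q-1)\sigma Q+(s-1)Q^2\le2sQ^2 .
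\]
Thus the average of $m_B$ is $s$. Call $B$ \emph{heavy} if $m_B\ge s/2$. The heavy blocks contribute at least half of the first sum. By the Cauchy-Schwarz inequality, their number is at least $(Q-1)^2/(8s)=(Q-1)(q-1)/8\ge Qq/32$.

\emph{A heavy block succeeds with probability at least $q^{-1/2}$.} We have
\[
a(B')=\tfrac12a(B)+\tfrac12\sum_{x\in B}\varepsilon_xa_x
\]
with independent uniform signs $\varepsilon_x$. Split $B$ into $k$ parts of size at most $2s/k$. For a part $G$, the symmetric variable $Z_G=\sum_{x\in G}\varepsilon_xa_x$ satisfies $\mathbb EZ_G^2\ge m_G^2k/(2s)$ and $\mathbb EZ_G^4\le3(\mathbb EZ_G^2)^2$. The Paley-Zygmund inequality gives
\[
\Pr\Bigl(Z_G\ge\tfrac12m_G\sqrt{k/(2s)}\Bigr)\ge\tfrac3{32}>\tfrac1{11}.
\]
The parts are independent. So, for a heavy $B$, we have $\sum_{x\in B}\varepsilon_xa_x\ge\sqrt{sk/32}$ with probability at least $11^{-k}\ge q^{-1/2}$. The same holds for the negative of this sum. Taking the sign that agrees with $a(B)$, we get $|a(B')|\ge\sqrt{sk/128}\ge\sigma$ with probability at least $q^{-1/2}$.

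\emph{A union bound.} The blocks are treated independently, so
\[
\Pr\bigl(\max_B|a(B')|<\sigma\bigr)\le\exp(-Q\sqrt q/32).
\]
Divide $[-Q,Q]^\K$ into $(2Q^2)^Q$ cubes of side $1/Q$, and pick a point of $\mathcal Z$ in each cube that meets $\mathcal Z$. For large $q$ we have $\ln(2Q^2)<\sqrt q/32$. Hence some choice of the subsets gives $\max_B|a(B')|\ge\sigma$ at all the picked points. Within a cube, $a(B')$ varies by at most $s/Q\le1$. Thus $\max_B|a(B')|\ge\sigma-1\ge\sigma/2$ on all of $\mathcal Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-rate}(b)]
By Bertrand's postulate, choose a prime $q$ with $n\le Q\le2^dn$. Let the players be the following subsets of $\K$, without repetitions: the sets $B'$ of Lemma~\ref{lem-random}, the singletons, and the empty set, which we call $o$. Fix $\K_0\subseteq\K$ with $n-1$ elements, and put $S_x=\{i\in N:x\in i\}$ for $x\in\K_0$. Let $\cF$ consist of $\emptyset$, $N$, the sets $S_x$ and their complements. Evaluation at $o$ and at the singletons shows that $\chi_N$ and the $\chi_{S_x}$ are linearly independent. So $\cF$ has rank $n$.

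Let $T$ be a set of at most $m$ players. At most $m^{d-1}$ subsets of $T$ have between $1$ and $d-1$ elements. By~\eqref{eq-krs}, any $d$ distinct players share at most $d!$ elements of $\K$. So at most $d!\binom md\le m^d$ elements $x$ have $|S_x\cap T|\ge d$. Counting the empty trace and the complements as well, we get
\[
\pi_\cF(m)\le2(1+m^{d-1}+m^d)\le6m^d .
\]

Now let $v$ be balanced, with $v(N)=0$ and $v\ge-1$. Then
\[
-1\le v(S_x)\le-v(N\setminus S_x)\le1 .
\]
For $a$ supported on $\K_0$, the function $f=\sum_xa_x\chi_{S_x}$ takes the value $a(i)$ at the player $i$. By Lemma~\ref{lem-random}, the functional $f\mapsto\sum_xa_xv(S_x)$ therefore has norm at most $24Q/\sqrt{sk}$. The Hahn-Banach theorem gives a $\rho\in\ba(\cA)$ of at most this norm with $\rho(S_x)=v(S_x)$ for all $x\in\K_0$.

Put $\mu=\rho-\rho(N)\delta_o$. Then $\mu(N)=0$, $\mu(S_x)=v(S_x)$ and $\mu(N\setminus S_x)=-v(S_x)\ge v(N\setminus S_x)$. So $\mu\in\bacore(v)$. Since $s\ge Q^{1-1/d}$,
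\[
\|\mu\|\le\frac{48\,Q}{\sqrt{sk}}\le\frac{48\,Q^{1/2+1/(2d)}}{\sqrt k}\le c'\,\frac{n^{1/2+1/(2d)}}{\sqrt{\ln n}} .\qedhere
\]
\end{proof}

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Alon N, R\'onyai L, Szab\'o T (1999) Norm-graphs: variations and applications. J.\ Combin.\ Theory Ser.~B 76:280--290.

Assouad P (1983) Densit\'e et dimension. Ann.\ Inst.\ Fourier 33(3):233--282.

Bartl D, Pint\'er M (2023) On balanced games with infinitely many players: Revisiting Schmeidler's result. Oper.\ Res.\ Lett.\ 51:153--158. arXiv:2207.14672.

Bartl D, Pint\'er M (2024) The $\kappa$-core and the $\kappa$-balancedness of TU games. Ann.\ Oper.\ Res.\ 332:689--703.

Bondareva ON (1963) Some applications of linear programming methods to the theory of cooperative games (in Russian). Problemy Kibernetiki 10:119--139.

Cornet B, Pint\'er M (2026) On the nonemptiness of the core: Connecting cooperative games and asset pricing. arXiv:2611.13189.

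Cornet B, Pint\'er M (2027) Characterizing core nonemptiness through asymptotic balancedness in TU-games with infinitely many players. arXiv:2612.49517.

Diestel J (1984) Sequences and Series in Banach Spaces. Springer.

Dunford N, Schwartz JT (1958) Linear Operators, Part~I. Interscience.

Elton J (1981) Extremely weakly unconditionally convergent series. Israel J.\ Math.\ 40:255--258.

Faigle U (1989) Cores of games with restricted cooperation. Z.\ Oper.\ Res.\ 33:405--422.

Fonf VP (1979) One property of Lindenstrauss-Phelps spaces. Funct.\ Anal.\ Appl.\ 13:66--67.

Giannopoulos AA (1997) On some vector balancing problems. Studia Math.\ 122:225--234.

Gillies DB (1959) Solutions to general non-zero-sum games. In: Contributions to the Theory of Games~IV. Princeton University Press.

Gluskin ED (1989) Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. Math.\ USSR-Sb.\ 64:85--96.

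Haussler D (1995) Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. J.\ Combin.\ Theory Ser.~A 69:217--232.

Kannai Y (1969) Countably additive measures in cores of games. J.\ Math.\ Anal.\ Appl.\ 27:227--240.

Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. Canad.\ J.\ Math.\ 12:363--366.

Koll\'ar J, R\'onyai L, Szab\'o T (1996) Norm-graphs and bipartite Tur\'an numbers. Combinatorica 16:399--406.

L\'opez G, Mart\'in M, Pay\'a R (1999) Real Banach spaces with numerical index~1. Bull.\ London Math.\ Soc.\ 31:207--212.

Matou\v sek J (1995) Tight upper bounds for the discrepancy of half-spaces. Discrete Comput.\ Geom.\ 13:593--601.

Matou\v sek J (1997) On discrepancy bounds via dual shatter function. Mathematika 44:42--49.

Matou\v sek J (1999) Geometric Discrepancy. Springer.

Rosenthal HP (1974) A characterization of Banach spaces containing $\ell^1$. Proc.\ Nat.\ Acad.\ Sci.\ USA 71:2411--2413.

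Sauer N (1972) On the density of families of sets. J.\ Combin.\ Theory Ser.~A 13:145--147.

Schmeidler D (1967) On balanced games with infinitely many players. Research Memorandum~28, Department of Mathematics, The Hebrew University of Jerusalem.

Shapley LS (1955) Markets as Cooperative Games. RAND Corporation.

Shapley LS (1967) On balanced sets and cores. Naval Res.\ Logist.\ Quart.\ 14:453--460.

\v Sid\'ak Z (1967) Rectangular confidence regions for the means of multivariate normal distributions. J.\ Amer.\ Statist.\ Assoc.\ 62:626--633.

Simon P (2015) A Guide to NIP Theories. Cambridge University Press.

\endgroup
\end{document}
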